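# Sharp Excitation Conditions for Least Squares Identification of NARX Systems with a Linear and a Lipschitz Part

Claude

*Autonomous unpublished manuscript*

**Abstract**

Roll, Enqvist and Ljung identify an NARX system as the sum of a linear function and a Lipschitz function by solving a quadratic program. They prove uniform consistency when every region of the regressor set receives a positive fraction of the $N$ samples. We determine how far this condition can be weakened. Let $\kappa(N)$ be $N^{1/3}$, $(N\log N)^{1/2}$ or $N^{1-1/n}$ for regressor dimension $n=1$, $n=2$ or $n\ge3$. For bounded regressors, arbitrary feedback and martingale difference noise with a bounded conditional moment of order above two, it is enough that the number of visits to every region grows faster than $\kappa(N)$. When the linear part is free, a constant times $\kappa(N)$ is not enough. Open-loop examples show this in every dimension for a nearly tight Lipschitz bound. For $n\ne2$, there are also examples for an arbitrarily generous bound, using feedback when $n=1$. When the linear part is known, no growth rate is needed.

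**Keywords:** System identification, NARX systems, excitation, strong consistency

## 1 Introduction

Identification data are often concentrated around an operating region, with only occasional excursions to other regions where the model is also to be used. It is therefore natural to ask how rare the excursions may be.

For linear least squares, this question was answered by Lai and Wei (1982). With bounded regressors, the smallest eigenvalue of the information matrix should grow faster than $\log N$, and under feedback a constant times $\log N$ is not enough. Here we study the same question for the method of Roll et al. (2005), where a linear part and a Lipschitz part are fitted together by quadratic programming (QP). The method extends one by Bertsimas et al. (1999), and its consistency proof requires a number of visits to each region that is proportional to $N$.

Much more is known when the linear part is absent and the regressors are independent. In one dimension, Schmidt-Hieber and Zamolodtchikov (2024) show, under a doubling condition, that the estimate adapts to the local data density. For densities bounded above and below, Peng (2026) gives uniform convergence rates, and Wang (2026) shows that the worst-case mean square error has the order $\kappa(N)/N$. Local averaging can be made consistent for arbitrary regressor processes (Kulkarni et al., 2002), whereas norm-constrained kernel least squares can be suboptimal under covariate shift (Ma et al., 2023).

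We will see that the mixed model needs far more excitation than either of its parts. The Lipschitz part alone only requires infinitely many visits to each region (Theorem 3.2). For the mixed model, the threshold is $\kappa(N)$ (Theorems 3.1 and 4.1). The reason is that the QP uses the linear part to fit noise in the well-sampled region, and in doing so it excludes the true function elsewhere.

A safety margin in the Lipschitz constant does not remove the effect. With a free linear part, the threshold stays at $\kappa(N)$ for every margin if $n\neq2$, and it is at least $N^{1/2}$ if $n=2$ (Theorem 5.1). The effect is also present under the assumptions of Roll et al. (2005). In Example 6.2, where the Lipschitz bound is tight, a region with probability of order $p$ is learned only after about $p^{-n}$ samples when $n\ge3$. With a known linear part, about $p^{-1}$ samples suffice.

## 2 NARX Identification

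Let the data be generated by

$$y(t)=\theta_0^T\varphi(t)+r_0(\varphi(t))+e(t)=f_0(\varphi(t))+e(t),\tag{1}$$

where $\varphi(t)\in\mathbb R^n$ contains past inputs and outputs. For some filtration $(\mathcal F_t)$, we assume that

1. $\varphi(t)$ is $\mathcal F_{t-1}$-measurable and belongs to a compact set $\Phi$ that is not contained in a hyperplane,
2. $e(t)$ is $\mathcal F_t$-measurable, $\mathrm E(e(t)\mid\mathcal F_{t-1})=0$ and $\mathrm E(|e(t)|^\alpha\mid\mathcal F_{t-1})\le\sigma^\alpha$ for some $\alpha\in(2,4]$,
3. $r_0$ is $L_0$-Lipschitz on $\mathbb R^n$ in the Euclidean norm $\|\cdot\|$, and a positive bound $L\ge L_0$ is given.

The estimate is obtained from

$$\begin{array}{ll}\underset{\theta\in\Theta,\ \rho}{\text{minimize}}&\sum_{t=1}^N(y(t)-\theta^T\varphi(t)-\rho(t))^2\\ \text{subject to}&\rho(t)-\rho(s)\le L\|\varphi(t)-\varphi(s)\|,\quad s,t\le N,\end{array}\tag{2}$$

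where $\Theta$ is a polyhedron containing $\theta_0$. Roll et al. (2005) use $\mathbb R^n$, a box or a single point. Let $\hat r_N$ be an $L$-Lipschitz interpolant of the optimal $\rho$, and put $\hat f_N(x)=\hat\theta_N^Tx+\hat r_N(x)$. All results hold for every optimal solution and every such interpolant.

A pair $(\theta,r)$, with $\theta\in\Theta$ and $r$ an $L$-Lipschitz function, will be called a *model*, and $h(x)=\theta^Tx+r(x)-f_0(x)$ its *error*. Every feasible $\rho$ has an $L$-Lipschitz extension. Hence $h_N=\hat f_N-f_0$ maximizes the *gain*

$$G_N(h)=\sum_{t=1}^N\big(2e(t)h(\varphi(t))-h(\varphi(t))^2\big)$$

among the errors of all models. In particular, $G_N(h_N)\ge0$.

We write $\|h\|_\Phi=\max_\Phi|h|$ and define

$$m_N(\delta)=\min_{x\in\Phi}\operatorname{card}\{t\le N:\|\varphi(t)-x\|\le\delta\},\qquad
\kappa(N)=\begin{cases}N^{1/3},&n=1,\\ (N(1+\log N))^{1/2},&n=2,\\ N^{1-1/n},&n\ge3.\end{cases}$$

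The letters $c$ and $C$ denote positive constants that may change between formulas. A random variable is called *uniformly finite* if its tail probabilities tend to zero uniformly over all experiments satisfying assumptions 1 and 2 with the same $\Phi,\alpha,\sigma$.

## 3 Consistency

Two standard facts will be used repeatedly. First, let $X_t$ be martingale differences with conditional variances at most $\sigma^2$, and let $a_t$ be predictable. By Dubins and Savage (1965),

$$P\Big(\sum_{t\le N}a_tX_t\ge b\sum_{t\le N}a_t^2+x\text{ for some }N\Big)\le\frac{\sigma^2}{bx},\qquad b,x>0.\tag{3}$$

Second, let $D$ be a cube with orthonormal cosine basis $(\psi_k)$, and let $g$ be 1-Lipschitz on $D$. Extend $g$ by reflection and convolve it with a product of Jackson kernels (DeVore and Lorentz, 1993). This gives a 1-Lipschitz function $g_\nu=\sum_{k\in\{0,\dots,\nu\}^n}c_k\psi_k$ with

$$|g-g_\nu|\le \frac C\nu,\qquad\sum_kc_k^2\le\int_Dg^2,\qquad\sum_k\|k\|^2c_k^2\le C\int_D\|\nabla g\|^2.\tag{4}$$

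The following lemma combines (4) with the recursion of Lai and Wei (1982). Let $\mathcal E(g)=\int_D(g^2+\|\nabla g\|^2)$.

**Lemma 3.1**
*Let $D\supset\Phi$ be a cube and let $b,\eta\in(0,1]$. There is a uniformly finite $N_0$ such that*

$$\sum_{t=1}^N\big(2e(t)g(\varphi(t))-b\,g(\varphi(t))^2\big)\le C\kappa(N)\big(\eta+\eta^{-n-1}\mathcal E(g)\big)\tag{5}$$

*for all $N\ge N_0$ and all 1-Lipschitz $g$ on $D$. The constant $C$ does not depend on $\eta$.*

**Proof:** Let $K$ be a power of two and consider $K/2<N\le K$. Put $\kappa=\kappa(K)$, $\nu=\lceil K/(\eta\kappa)\rceil$ and $\lambda=\eta^{-n-1}\kappa$. Let $z_t$ have the components $\psi_k(\varphi(t))(1+\|k\|^2)^{-1/2}$, $k\in\{0,\dots,\nu\}^n$. By (4), $g_\nu(\varphi(t))=\beta^Tz_t$ with $\|\beta\|^2\le C\mathcal E(g)$. Define

$$V_t=\lambda I+\sum_{s\le t}z_sz_s^T,\qquad S_t=\sum_{s\le t}e(s)z_s,\qquad Q_t=S_t^TV_t^{-1}S_t.$$

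Using $g^2\ge g_\nu^2/2-C/\nu^2$ and completing the square, the left side of (5) is at most

$$\frac2bQ_N+\lambda\|\beta\|^2+\frac C\nu\sum_{t\le K}(1+|e(t)|).\tag{6}$$

By Chebyshev's inequality, the last term is at most $C\eta\kappa$, except with probability at most $1/K$.

Let $p_t=z_t^TV_{t-1}^{-1}S_{t-1}$, $q_t=z_t^TV_{t-1}^{-1}z_t$, $a_t=p_t/(1+q_t)$ and $\gamma_t=q_t/(1+q_t)$. The matrix inversion lemma gives

$$Q_t-Q_{t-1}=\frac{2p_te(t)-p_t^2+q_te(t)^2}{1+q_t}\le2a_te(t)-a_t^2+\gamma_te(t)^2.$$

By (3), the partial sums of $2a_te(t)-a_t^2$ stay below $\eta\kappa$, except with probability at most $C/(\eta\kappa)$. Since $\gamma_t\le\log(1+q_t)=\log(\det V_t/\det V_{t-1})$, Hadamard's inequality gives

$$\sum_{t\le K}\gamma_t\le\sum_k\log\Big(1+\frac{CK}{\lambda(1+\|k\|^2)}\Big).$$

The right side is at most $C(K/\lambda)^{1/2}$ for $n=1$, at most $C(K/\lambda)(1+\log\nu)$ for $n=2$, and at most $C(K/\lambda)\nu^{n-2}$ for $n\ge3$. Each bound is at most $C\eta\kappa$.

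For martingale differences and $1\le p\le2$, we have $\mathrm E|\sum X_t|^p\le2\sum\mathrm E|X_t|^p$ (von Bahr and Esseen, 1965). Since $\gamma_t\le1$, this yields

$$\mathrm E\Big|\sum_{t\le K}\gamma_t\big(e(t)^2-\mathrm E(e(t)^2\mid\mathcal F_{t-1})\big)\Big|^{\alpha/2}\le C\eta\kappa.$$

Thus $\sum_{t\le K}\gamma_te(t)^2\le C\eta\kappa$, except with probability at most $C(\eta\kappa)^{1-\alpha/2}$. All three exceptional probabilities are summable over the powers of two. Since $\kappa\le2\kappa(N)$, (5) follows from (6). □

**Theorem 3.1**
*Suppose that assumptions 1–3 hold. For each $a>0$ there are constants $\delta,C>0$ and a uniformly finite $N_0$ such that*

$$N\ge N_0\ \text{ and }\ m_N(\delta)>C\kappa(N)\quad\Longrightarrow\quad\|h_N\|_\Phi<a.$$

*In particular, $\hat f_N\to f_0$ uniformly on $\Phi$ w.p.1 if $m_N(\delta)/\kappa(N)\to\infty$ w.p.1 for every $\delta>0$.*

**Proof:** We may take $a\le1$. Suppose that $H=\|h_N\|_\Phi\ge a$. The function $(\hat\theta_N-\theta_0)^Tx$ varies by at most $2H+2L\operatorname{diam}\Phi$ on $\Phi$. Since $\Phi$ is not contained in a hyperplane, $\|\hat\theta_N-\theta_0\|\le C(H+L)$. Hence there is a constant $B\ge1$, depending on $a$, such that $g=h_N/(BH)$ is 1-Lipschitz and bounded by one on a fixed cube $D\supset\Phi$.

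From $G_N(h_N)\ge0$ we get $2\sum e(t)g(\varphi(t))\ge a\sum g(\varphi(t))^2$. Lemma 3.1 with $b=a/2$ and $\eta=1$ then gives $\sum g(\varphi(t))^2\le C\kappa(N)$ for $N\ge N_0$. On the other hand, $|g|\ge1/(2B)$ within distance $\delta=1/(2B)$ of some point of $\Phi$. Thus $m_N(\delta)\le4B^2C\kappa(N)$. □

The growth condition disappears if the choice of $\theta$ cannot exclude the true function. The proof uses a level set inequality of the kind familiar from isotonic regression, followed by an iteration in the manner of De Giorgi.

**Theorem 3.2**
*Suppose that assumptions 1–3 hold and that $f_0(x)-\theta^Tx$ is $L$-Lipschitz for every $\theta\in\Theta$, as is the case when $\Theta=\{\theta_0\}$. Then*

$$\sup_N\operatorname{card}\{t\le N:|h_N(\varphi(t))|>2a\}$$

*is uniformly finite for each $a>0$. In particular, $\hat f_N\to f_0$ uniformly on $\Phi$ w.p.1 if $m_N(\delta)\to\infty$ w.p.1 for every $\delta>0$.*

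**Proof:** The error $h_N$ is $\hat r_N$ minus an $L$-Lipschitz function, so it is $2L$-Lipschitz. Let $T(s)=\{t\le N:h_N(\varphi(t))>s\}$ and $\mu(s)=\operatorname{card}T(s)$. If $t\in T(s)$ and $t'\notin T(s)$, the optimal $\rho$ satisfies the strict inequality $\rho(t')-\rho(t)<L\|\varphi(t')-\varphi(t)\|$. It is therefore feasible to lower $\rho$ by a small constant on $T(s)$. Optimality gives

$$\sum_{t\in T(s)}e(t)\ge\sum_{t\in T(s)}h_N(\varphi(t))\ge s\mu(s).\tag{7}$$

For each $j$, partition $\Phi$ into at most $C_12^{jn}$ cells of diameter at most $2^{-j}/(2L)$. Let $N_Q$ be the number of samples in a cell $Q$ up to time $N$. Apply (3) to $e(t)$ and to $|e(t)|-\mathrm E(|e(t)|\mid\mathcal F_{t-1})$. Except with probability at most $C2^{-j}$, all cells and all $N$ satisfy

$$\sum_{\varphi(t)\in Q}e(t)\le\frac a2N_Q+2^{j(n+1)},\qquad\sum_{\varphi(t)\in Q}|e(t)|\le(\sigma+a)N_Q+2^{j(n+1)}.\tag{8}$$

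Thus (8) holds for all $j\ge j_0$, where $j_0$ is uniformly finite.

Let $j\ge j_0$, $\varepsilon=2^{-j}$, $\Gamma=2^{2n+1}$ and $s\ge a$. Use the first bound in (8) on cells with all their samples in $T(s)$, and the second on cells with only some of them in $T(s)$. All samples in the latter cells belong to $T(s-\varepsilon)\setminus T(s+\varepsilon)$. Hence (7) gives

$$\frac a2\mu(s+\varepsilon)\le(\sigma+a)\big(\mu(s-\varepsilon)-\mu(s+\varepsilon)\big)+C_1\Gamma^j.$$

Put $\mu_j=4C_1\Gamma^j/a$ and $\gamma=1+a/(4\sigma+4a)$. If $\mu(s+\varepsilon)\ge\mu_j$, it follows that $\mu(s-\varepsilon)\ge\gamma\mu(s+\varepsilon)$.

Choose an integer $k$ with $\gamma^k\ge\Gamma$. Then $\mu(s)\ge\mu_j$ implies $\mu(s-2k2^{-j})\ge\mu_{j+1}$, provided the new level is at least $a$. Take the smallest $j_1\ge j_0$ with $4k2^{-j_1}\le a$. If $\mu(2a)\ge\mu_{j_1}$, iteration gives $\mu(a)\ge\mu_j$ for every $j$, which is impossible. So $\mu(2a)<\mu_{j_1}$ for all $N$.

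The same argument applies to $-h_N$. Finally, if $\|h_N\|_\Phi>3a$, then $|h_N|>2a$ at $m_N(a/(2L))$ or more samples. This proves the last statement. □

## 4 Inconsistency

In Sections 4–6, the system is an NFIR system with

$$\varphi(t)=(u(t-1),\dots,u(t-n))^T,\qquad|u(t)|\le1,\qquad\Phi=[-1,1]^n,\qquad\theta_0=0.$$

The noise terms are independent $N(0,1)$ variables. The linear part is *free*, in the sense that $\Theta$ contains the ball $\|\theta\|\le2L$. The coordinate vectors are denoted $\iota_1,\dots,\iota_n$.

Let $v(t)$ be independent and uniform on $[0,1]$, and independent of the noise. Let $\bar\varphi(t)$ and $\bar G_N$ be the regression vector and the gain for the input $v$. We will compare the gain available far from the Lipschitz limit with the gain available close to it. Comparisons of this kind, based on tent functions and gradient energy, also underlie the rate lower bounds of Peng (2026) and Wang (2026).

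**Lemma 4.1**
*There is a $c>0$ such that, w.p.1, for all large $N$ some $L$-Lipschitz function $g$ with $|g|\le1$ has $\bar G_N(g)\ge c\kappa(N)$.*

**Proof:** Let $K$ be a large power of two and consider $nK\le N<2nK$. The points $X_i=\bar\varphi(in)$, $i\le K$, are independent and uniform on $[0,1]^n$. Put $A=(\kappa(K)/K)^{1/2}$. Let $W$ be the maximum of $\sum_ie(in)g(X_i)$ over 1-Lipschitz $g$ with $|g|\le A$. We first show that $\mathrm EW\ge c_1\kappa(K)$.

If $n\ne2$, place at least $cs^{-n}$ disjoint balls of radius $s$ in the cube, where $s=A/2$ for $n=1$ and $s=K^{-1/n}/2$ for $n\ge3$. On each ball, put a tent of height $s$ with the better of the two signs. Since $Ks^n\ge c$, each tent contributes at least $cs(Ks^n)^{1/2}$ in expectation. The total is at least $c\kappa(K)$.

If $n=2$, we use the theorem of Ajtai et al. (1984): the shortest matching between two independent uniform samples of size $m$ in the unit square has expected length at least $c(m\log m)^{1/2}$. By Kantorovich duality and symmetrization, a lower bound of this order holds for the expected Gaussian supremum over 1-Lipschitz functions that vanish at the center.

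Take at least $cA^{-2}$ squares of side $A/4$ at mutual distances at least $A$. Choose the maximizing function on each square, extend the resulting 1-Lipschitz function to the plane, and truncate it at $\pm A$. Points outside the squares contribute zero in expectation. Each square contains at least $KA^2/32\ge\sqrt K/32$ points with probability at least $1/2$. Hence

$$\mathrm EW\ge cA^{-2}\cdot A(KA^2\log K)^{1/2}\ge c_1\kappa(K).$$

The Efron–Stein inequality gives $\operatorname{Var}W\le2KA^2=2\kappa(K)$. Choose a maximizer $g$ that depends only on $v$ and the variables $e(in)$, $i\le K$. Given these, the other terms $e(t)g(\bar\varphi(t))$, $t<2nK$, are independent and centered, with total variance at most $2n\kappa(K)$. By the inequalities of Chebyshev and Kolmogorov,

$$\sum_{t\le N}e(t)g(\bar\varphi(t))\ge\frac{c_1}2\kappa(K)\qquad\text{for }nK\le N<2nK,$$

except with probability at most $C/\kappa(K)$. This is summable over the powers of two. Since $\sum_{t\le N}g(\bar\varphi(t))^2\le2n\kappa(K)$, a small constant multiple of $g$ has the required gain. □

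**Theorem 4.1**
*For each $n$ and $L$ there are an $\varepsilon\in(0,L)$ and a w.p.1 finite $N_1$, which is a function of $v$ and $e$ only, with the following property. Let $r_0(x)=L_0|x_1|$ with $L-\varepsilon\le L_0\le L$, and let $u$ be any input. If $N\ge N_1$ and*

$$D_N:=\sum_{t\le N:\ \varphi(t)\ne\bar\varphi(t)}(1+|e(t)|)\le\varepsilon\kappa(N),\tag{9}$$

*then $\|\hat f_N-f_0\|_\Phi>\varepsilon$.*

**Proof:** Take $g$ from Lemma 4.1. The error of the model $(L_0\iota_1,g)$ equals $g$ on $[0,1]^n$ and is bounded by $2L+1$ on $\Phi$. Therefore

$$G_N(h_N)\ge c\kappa(N)-CD_N.\tag{10}$$

Suppose that $\|h_N\|_\Phi\le\varepsilon\le1$. On the cubes $D_+=[0,1]^n$ and $D_-=[-1,0]^n$, we have almost everywhere

$$\|\nabla h_N+w_\pm\|=\|\nabla\hat r_N\|\le L,\qquad w_\pm=\pm L_0\iota_1-\hat\theta_N.$$

Each component of $\int_{D_\pm}\nabla h_N$ has magnitude at most $2\varepsilon$. Hence $\|w_\pm\|\le C$, and $h_N$ is $C$-Lipschitz. Squaring and integrating gives

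$$\int_{D_\pm}\|\nabla h_N\|^2+\|w_\pm\|^2\le L^2+C\varepsilon.$$

Since $\|w_+\|^2+\|w_-\|^2\ge2L_0^2$, adding the two inequalities shows that $\mathcal E(h_N)\le C\varepsilon$ on $D_+$.

Apply Lemma 3.1 to $h_N/C$, with regressors $\bar\varphi$, cube $D_+$ and $b=1$. For large $N$, we obtain

$$G_N(h_N)\le C\kappa(N)(\eta+\eta^{-n-1}\varepsilon)+CD_N.$$

This contradicts (9) and (10) if first $\eta$ and then $\varepsilon$ are chosen small enough. □

## 5 Generous Lipschitz Bounds

When $L$ is much larger than $L_0$, the experiment must drive $\hat\theta_N$ far away from all gradients of $f_0$. For $n\ge3$, this will be done by placing the data on parallel layers. A tilt across the layers costs almost no gain, while a tilt along them costs a definite amount.

For points $z_1,\dots,z_K\in[0,1]^n$ and $N(0,1)$ variables $\xi_i$, independent of each other and of the points, let

$$W(\mathcal G)=\sup_{g\in\mathcal G}\sum_i\xi_ig(z_i).$$

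A *layer* is a section of the cube on which the last coordinate is a multiple of a number $\gamma$. Write $w'$ for the first $n-1$ components of a vector $w$. We use three classes:

- $\mathcal G_0$ contains the functions with $|g|\le\beta\gamma$ that are 1-Lipschitz on each layer separately.
- $\mathcal G_1$ contains the 1-Lipschitz functions on the cube with $g(0)=0$.
- $\mathcal G_2$ contains the $g\in\mathcal G_1$ such that $|g(z)-w^Tz|\le b$ on the cube for some $w$ with $\|w'\|\ge\eta$.

The concentration inequalities used below can be found in Boucheron et al. (2013).

**Lemma 5.1**
*Let $n\ge3$ and $\beta,\eta\in(0,1)$. There are $b,c,C>0$ such that, for arbitrarily large $K$, one can choose $\gamma\le CK^{-1/n}$ and independent random points $z_1,\dots,z_K$ on the layers with*

$$(n-1)\,\mathrm EW(\mathcal G_1)+\mathrm EW(\mathcal G_2)\le n\,\mathrm EW(\mathcal G_0)-cK^{1-1/n}.\tag{11}$$

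**Proof:** For any $K$ points in a unit cube of any fixed dimension, (4) and the Cauchy–Schwarz inequality give

$$\mathrm E\sup_g\sum_i\xi_ig_\nu(z_i)\le C\Big(K\sum_k\frac1{A^{-2}+\|k\|^2}\Big)^{1/2}.\tag{12}$$

Here $g$ ranges over the 1-Lipschitz functions with $|g|\le A$, and the components of $k$ range from $0$ to $\nu$.

*Choice of spacing.* Put $m$ independent uniform points on each layer, with $m$ large, and let $s=m^{-1/(n-1)}$. Let $P(A)$ be the expected supremum on one layer over 1-Lipschitz functions bounded by $A$. Using (4) and (12) in dimension $n-1\ge2$, with $\nu=\lceil1/s\rceil$, we get

$$P(A)\le Cms\sqrt{\log(A/s)},\qquad2s\le A\le1.$$

Let $R\ge1$ be a constant to be chosen, and put $A_i=2s(2R/\beta)^i$. Since $P(A_I)/(ms)=O(\sqrt I)$, some index $i$, bounded independently of $m$, has $P(A_{i+1})-P(A_i)\le ms/\sqrt R$.

Set $\gamma=A_i/\beta$ and $A=R\gamma$. Use $J=\lfloor1/\gamma\rfloor$ layers, so that $K=Jm$. Then $s$ and $\gamma$ are both of order $K^{-1/n}$, and

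$$JP(2A)\le\mathrm EW(\mathcal G_0)+\frac{Ks}{\sqrt R},\qquad A^{2-n}\le\frac{s^{3-n}}{R\gamma}\le\frac{2Ks^2}R.\tag{13}$$

*Functions near a fixed function.* Consider one layer and identify its hyperplane with $\mathbb R^{n-1}$. For a fixed 1-Lipschitz $\chi$ on this hyperplane, let $F(\chi)$ be the maximum of $\sum_i\xi_ip(z_i)$ over all $p$ such that $|p|\le A$ and $\chi+p$ is 1-Lipschitz.

To bound $\mathrm EF(\chi)$, we average over two opposite displacements, as in Mermin–Wagner arguments in statistical mechanics (Pfister, 1981). For a vector $a$ with $\|a\|\le s/2$, let $z_i^\pm=z_i\pm a\operatorname{sign}\xi_i$. Let $F^-$ be $F(\chi)$ evaluated at the points $z_i^-$, and let $F^+$ be $F(-\chi)$ evaluated at the points $z_i^+$.

Changing the signs of $\xi$ and $p$ shows that $\mathrm EF^+=\mathrm EF^-$. Reducing $z_i^-$ modulo one restores the original joint distribution of points and noise, and moves each point with conditional probability at most $C\|a\|$. Thus

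$$\mathrm EF(\chi)\le\mathrm EF^-+Cm\|a\|A.$$

Let $p^\pm$ be the maximizers and define

$$\lambda_i=\tfrac12\big(\chi(z_i^-)+p^-(z_i^-)-\chi(z_i^+)+p^+(z_i^+)\big).$$

Then $|\lambda_i|\le A+\|a\|$. Let $d_i$ be the distance from $z_i$ to its nearest neighbor, and put $\delta_i=\min(2\|a\|,2\|a\|^2/d_i)$. For $j\ne i$, the parallelogram law gives

$$|\lambda_i-\lambda_j|\le\big(\|z_i-z_j\|^2+4\|a\|^2\big)^{1/2}\le\|z_i-z_j\|+\delta_i.$$

The 1-Lipschitz function $\min_j(\lambda_j+\|z-z_j\|)$ therefore takes a value in $[\lambda_i-\delta_i,\lambda_i]\subset[-2A,2A]$ at $z_i$. After truncation, it is admissible for $P(2A)$.

The probability that $d_i<x$ is at most $Cmx^{n-1}$, so $\mathrm E(1/d_i)\le C/s$. Multiplying by $\xi_i$, summing and taking expectations now gives

$$\mathrm EF(\chi)\le P(2A)-\frac m{\sqrt{2\pi}}\,\mathrm E\big(\chi(z_1-a)-\chi(z_1+a)\big)+Cm\|a\|\Big(A+\frac{\|a\|}s\Big).\tag{14}$$

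With $a=0$, we get $\mathrm EF(\chi)\le P(2A)$.

Suppose next that, on the layer, $\chi$ is within $b+A$ of an affine function with gradient $w'$, where $\|w'\|\ge\eta$. Take $a$ in the direction of $-w'$. The affine function contributes at least $2\eta\|a\|$ to the expectation on the right side of (14). The remainder contributes at most $C\|a\|(b+A)$ in magnitude, because the two translated cubes differ by a set of volume at most $C\|a\|$. Choose $b$ and $\|a\|/s$ as small constants. Since $A\to0$ as $m\to\infty$,

$$\mathrm EF(\chi)\le P(2A)-c_0ms\tag{15}$$

for large $m$, where $c_0>0$ depends only on $n$ and $\eta$.

*Covering.* Each of $\mathcal G_1$ and $\mathcal G_2$ contains an $A/2$-net, in the maximum norm, with at most $\exp(CA^{-n})$ elements (Kolmogorov and Tikhomirov, 1961). Replace every element $g$ by $\chi=g_\nu$, where $\nu$ is of order $1/A$ and $|g-g_\nu|\le A/2$. For either class,

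$$W(\mathcal G)\le\max_\chi\sum_i\xi_i\chi(z_i)+\max_\chi\sum_{\text{layers}}F(\chi).$$

By (12), the first term has expectation at most $C(KA^{2-n})^{1/2}$.

For fixed $\chi$, the sum in the second term is $A\sqrt K$-Lipschitz in $\xi$. Its mean over $\xi$ changes by at most $2A$ when one point is moved within its layer. By Gaussian concentration and the bounded differences inequality, it is sub-Gaussian around its mean with variance factor $CKA^2$. Taking the maximum over the net thus adds at most $C(KA^{2-n})^{1/2}$ to the largest mean. With (13)–(15), this gives

$$\mathrm EW(\mathcal G_1)\le\mathrm EW(\mathcal G_0)+\frac{CKs}{\sqrt R},\qquad\mathrm EW(\mathcal G_2)\le\mathrm EW(\mathcal G_0)+\frac{CKs}{\sqrt R}-c_0Ks.$$

Here $C$ does not depend on $R$, so a large $R$ gives (11). □

Now fix any $0<L_0\le L$ and consider the system with

$$r_0(x)=L_0\max_j|x_j|.\tag{16}$$

Put $a_j=L_0\iota_j$ and $d=(1,\dots,1)^T/\sqrt n$. Let $\theta_*=\tau d$, where $\tau\in(0,2L]$ solves $\tau^2-\tau L_0/\sqrt n=L^2-L_0^2$. Then

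$$\|\theta_*-a_j\|=L-\Delta,\qquad\|\theta_*+a_j\|>L'$$

for all $j$, with some $\Delta>0$ and $L'>L$. In particular,

$$f_0(x)-\theta_*^Tx=\max_j(a_j-\theta_*)^Tx\ \text{ is }(L-\Delta)\text{-Lipschitz on }[0,1]^n.\tag{17}$$

Call a model *accurate* if its error satisfies $\|h\|_\Phi\le\varepsilon$. For such a model, averaging $\nabla r$ over a cube on which $f_0(x)=-a_j^Tx$ gives $\|\theta+a_j\|\le L+C\varepsilon$. For small $\varepsilon$, its error is therefore $C$-Lipschitz, and

$$\theta\in\Theta_0=\{\theta:\|\theta+a_j\|\le L'\text{ for all }j\}.$$

The set $\Theta_0$ is compact, convex and invariant under permutations of the coordinates, so it contains $(d^T\theta)d$ whenever it contains $\theta$. Since $\|sd+a_1\|$ increases with $s\ge0$, we get $\tau_0:=\max_{\Theta_0}d^T\theta<\tau$.

A *visit* of size $M$ to a point $x$ is an input segment that runs periodically through $x_n,\dots,x_1$ for $nM+n-1$ steps and then is zero for $n$ steps. When preceded by zeros, it produces each of the $n$ cyclic shifts of $x$ as a regression vector $M$ times. Its other $2n-1$ regression vectors have a zero component, and will be called *transition samples*.

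Fix a closed ball $B_1\subset(0,1)^n$ on which $x_1$ is strictly the largest coordinate. Let $B_1,\dots,B_n$ be its cyclic shifts, numbered so that $f_0(x)=a_j^Tx$ on $B_j$. These balls have positive distances from each other and from all transition samples. Finally, let $\kappa_*(N)=\kappa(N)$ for $n\ne2$ and $\kappa_*(N)=N^{1/2}$ for $n=2$.

**Lemma 5.2**
*There are $\varepsilon,c>0$ and sequences of visits, of arbitrarily large deterministic length $T$, with the following property. With probability at least $1/2$, some model with $\|h\|_\Phi\le C$ has a gain that exceeds the gain of every accurate model by at least $c\kappa_*(T)$. For $n\ge3$, the input is independent of the noise.*

**Proof:** The competing model will have $\theta=\theta_*$. We specify its error at the samples, with $h=0$ at all transition samples, and check that $r=h+f_0-\theta_*^Tx$ is $L$-Lipschitz there. Any $L$-Lipschitz extension then has $\|h\|_\Phi\le C$. By (17), the check succeeds for every pair of samples with

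$$|h(x)-h(\tilde x)|\le\Delta\|x-\tilde x\|.\tag{18}$$

*The case $n\ge3$.* The $n$ lines through $\theta_*$ and $a_j$ have only $\theta_*$ in common, and $\theta_*\notin\Theta_0$. By compactness, there is an $\eta\in(0,1)$ such that every $\theta\in\Theta_0$ is at distance at least $\eta L$ from one of these lines. Apply Lemma 5.1 with this $\eta$ and $\beta=\Delta/(2L)$.

Map the unit cube into $B_1$ by a similarity with a fixed scale $\ell$, so that the layers are orthogonal to $\theta_*-a_1$. Make a visit of size $M$ to the image of each $z_i$. Each $B_j$ then contains a copy of the design, with layers orthogonal to $\theta_*-a_j$. Define $W_j$ using, as the variables $\xi_i$, the noise sums at the points of this copy divided by $\sqrt M$. By the Efron–Stein inequality, all the variables $W_j(\mathcal G_i)$ have variance $O(K)$. Their fluctuations are thus negligible compared with $K^{1-1/n}$.

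Consider an accurate model. On $B_j$, its error is $r(x)+(\theta-a_j)^Tx$. In the coordinates of the unit cube, $r/(L\ell)$ minus a constant belongs to $\mathcal G_1$. If $2\varepsilon\le L\ell b$, the choice of $\eta$ shows that it belongs to $\mathcal G_2$ for at least one $j$. The remaining affine terms have bounded coefficients and contribute $O_P(\sqrt{MK})$, uniformly over accurate models.

By (4) and (12) with $\nu=\lceil K^{1/n}\rceil$, the supremum of $2\sum e(t)h(\varphi(t))$ over the transition samples has mean at most $CK^{1-1/n}$, given the input. Its conditional variance is $O(K)$, and $C$ does not depend on $M$. By (11), all accurate models therefore have gain at most

$$2L\ell\sqrt M\big(n\,\mathrm EW(\mathcal G_0)-cK^{1-1/n}\big)+CK^{1-1/n}+o_P(K^{1-1/n}).$$

For the competitor, let $h$ on $B_j$ be $L\ell$ times the maximizer of $W_j(\mathcal G_0)$. On a single layer, $f_0(x)-\theta_*^Tx$ is constant, so $r$ is $L$-Lipschitz there. All other pairs satisfy (18) for large $K$, since $|h|\le\Delta\ell\gamma/2$. The gain is

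$$2L\ell\sqrt M\sum_jW_j(\mathcal G_0)-O(MK\gamma^2).$$

Fix $M$ large and let $K\to\infty$. Since $T=K(nM+2n-1)$ and $K\gamma^2=o(K^{1-1/n})$, the claim follows.

*The case $n\le2$.* We use feedback to bias many local slopes in the same direction. The mechanism is related to the example of Lai and Wei (1982) and to the bias in dynamic models with many intercepts (Nickell, 1981).

Choose $K$ points $x_i$, at mutual distances at least $cK^{-1/n}$, in the ball concentric with $B_1$ and of half its radius. Let $M=\lceil A^2K^{2/n}\rceil$. The constants $A$, $R$ and $\eta\in(0,1)$ will be chosen below.

For each $i$, make a visit of size $M$ to $x_i$, and let $\xi_{ij}$ be the noise sum in $B_j$ divided by $\sqrt M$. Then make a visit of size $M$ to

$$x_i-s_i\eta M^{-1/2}d,\qquad s_i=\operatorname{sign}\xi_{i1},$$

with normalized noise sums $\zeta_{ij}$. This is a causal feedback law, which uses $f_0$ to recover past noise from the outputs.

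Since $d$ is invariant under cyclic shifts, each $i$ gives two points $x^\pm$ in each $B_j$, with $x^+-x^-=\eta M^{-1/2}d$. Write $\sqrt Mh(x^\pm)=p\pm\eta q/2$, and put $U=(\xi_{ij}+\zeta_{ij})/2$ and $Z=s_i(\xi_{ij}-\zeta_{ij})$. The gain from this pair is

$$2U^2-2(U-p)^2+\eta qZ-\tfrac12\eta^2q^2,\tag{19}$$

and its Lipschitz constraint is $|q-d^T\theta+L_0/\sqrt n|\le L$.

For each $i$, the sum of $Z$ over $j$ has mean $\sqrt{2/\pi}$. With probability tending to one, the sum over all pairs thus satisfies $\sum Z\ge K/2$, and every accurate model has gain at most

$$\sum\big(2U^2+\eta(\tau_0-L_0/\sqrt n)Z+\eta L|Z|\big)+C\varepsilon K.$$

The last term accounts for the transition samples.

For the competitor, take $q=\tau-L_0/\sqrt n+L\operatorname{sign}Z$, and let $p$ be $U$ truncated at $\pm R$. Then $|h|\le(R+C)M^{-1/2}$. For large $K$, each pair is at distance at least $(cA-2)M^{-1/2}$ from all other samples. Hence (18) holds between them if $A$ is large compared with $R$. By (19), the competitor's advantage is at least

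$$\tfrac12\eta(\tau-\tau_0)K-C\eta^2K-2\sum(|U|-R)_+^2-C\varepsilon K.$$

Choose $\eta$ small, then $R$ and $A$ large, and then $\varepsilon$ small. By the law of large numbers, the advantage is at least $cK$ with probability tending to one. Finally, $T$ has the order $K^{1+2/n}$, so $K$ has the order $T^{n/(n+2)}=\kappa_*(T)$. □

**Theorem 5.1**
*Let $0<L_0\le L$ be arbitrary, and consider the NFIR system (16) with Gaussian noise and a free linear part. There is a causal input with $|u(t)|\le1$ such that, w.p.1,*

$$\liminf_{N\to\infty}\frac{m_N(\delta)}{\kappa_*(N)}>0\ \text{ for every }\delta>0,\qquad\limsup_{N\to\infty}\|\hat f_N-f_0\|_\Phi>0.$$

*For $n\ge3$, the input is independent of the noise.*

**Proof:** Run independent experiments from Lemma 5.2 with lengths $T_1,T_2,\dots$. Immediately before experiment $k$, make $\lceil\varepsilon'\kappa_*(T_k)\rceil$ *probes*, that is, visits of size one to the next points of a fixed equidistributed sequence in $\Phi$. Let $T_k$ grow so fast that the time elapsed before these probes is $o(\kappa_*(T_k))$.

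During experiment $k$, we have $N\le2T_k$ for large $k$. After $i$ further probes, $N\le2T_k+3n(i+1)$, while at least $\varepsilon'\kappa_*(T_k)+i$ probes have been made. The number of probes is therefore at least $c\kappa_*(N)$ for all large $N$. Equidistribution gives the first claim.

By the second Borel–Cantelli lemma, the event in Lemma 5.2 occurs for infinitely many $k$ w.p.1. By the strong law of large numbers, the samples preceding experiment $k$ eventually contribute at most $C\varepsilon'\kappa_*(T_k)$ in magnitude to each gain in that comparison. For small $\varepsilon'$, the competitor still has a larger gain than every accurate model. The solution of (2) is thus not accurate at the end of infinitely many experiments. □

## 6 Examples

Both examples use the system in Theorem 4.1. The first shows that the rate in Theorem 3.1 cannot be improved in any dimension.

**Example 6.1**

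Start from the input $v$. On disjoint, deterministic blocks of $n$ consecutive times, replace it by the coordinates of successive points of an equidistributed sequence in $\Phi$. Let the number of blocks up to time $N$ be asymptotic to $\varepsilon'\kappa(N)$.

Each block affects fewer than $2n$ regression vectors. For small $\varepsilon'$, the strong law of large numbers gives (9) for all large $N$. Hence, w.p.1,

$$\liminf_{N\to\infty}\frac{m_N(\delta)}{\kappa(N)}>0\ \text{ for every }\delta>0,\qquad\liminf_{N\to\infty}\|\hat f_N-f_0\|_\Phi\ge\varepsilon.$$

The experiment is open loop, and the estimate is wrong for every large $N$.

**Example 6.2**

Let $b(t)$ be independent Bernoulli variables with mean $p$, independent of $v$ and $e$. Put $u(t)=2v(t)-1$ if one of $b(t),\dots,b(t-n+1)$ equals one, and $u(t)=v(t)$ otherwise. The regressors are stationary and finitely dependent, with density at least $2^{-n}p$ on $\Phi$. When $\Theta$ is a large box, the consistency theorem of Roll et al. (2005) applies for every fixed $p>0$.

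Now let $p$ depend on $N$. Since $\mathrm ED_N\le4npN$, Theorem 4.1 shows that the error exceeds $\varepsilon$ with probability tending to one if $pN/\kappa(N)\to0$.

If $pN\to\infty$, counting the times $t\in n\mathbb Z$ with $b(t-n)=1$ shows that $m_N(\delta)\ge c_\delta pN$ with probability tending to one. By Theorem 3.1, the error then tends to zero in probability if $pN/\kappa(N)\to\infty$. With $\Theta=\{0\}$, Theorem 3.2 gives the same conclusion as soon as $pN\to\infty$. The resulting sample sizes are shown in Table 1.

**Table 1:** *Orders of the sample sizes in Example 6.2.*

| Estimator | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| Free linear part (threshold) | $p^{-3/2}$ | $p^{-2}\log(1/p)$ | $p^{-n}$ |
| Known linear part (sufficient) | $p^{-1}$ | $p^{-1}$ | $p^{-1}$ |

## 7 Discussion

The lower bounds concern the estimator (2), not the information in the data. On the data in Theorem 5.1 and Example 6.1, the same QP is consistent once $\theta$ is fixed at zero.

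The results also give a role to the bounds on $\theta$, which Roll et al. (2005) introduced for their consistency proof. If

$$L\ge L_0+\max_{\theta\in\Theta}\|\theta-\theta_0\|,$$

then Theorem 3.2 applies and no excitation rate is needed. Theorem 5.1 shows that increasing $L$ while leaving $\theta$ free cannot achieve this.

Two questions are left open. For $n=2$ and a generous Lipschitz bound, we have only located the threshold between $N^{1/2}$ and $(N\log N)^{1/2}$. We have also not determined whether Theorem 3.1 holds when the noise has only a finite variance.

## 8 Conclusions

For bounded regressors and martingale difference noise with a bounded conditional moment above the second, the positive visit frequencies assumed by Roll et al. (2005) can be replaced by visit counts that grow faster than $\kappa(N)$, under any feedback. With a free linear part, this rate is sharp in every dimension. For $n\ne2$, it is sharp for every ratio between the assumed and the true Lipschitz constant. The polynomial requirement comes from estimating the two parts together, since the linear part alone needs only slightly more than logarithmic excitation and the Lipschitz part alone needs no rate.
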